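# Horizon Exponent 7/2 for Data-Oblivious Plug-in Methods in Constrained MDPs with Time-Homogeneous Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in method for a finite-horizon constrained MDP perturbs an empirical model and passes it once to an exact solver. With fresh samples at every step, it finds a feasible $\epsilon$-optimal policy from $\tilde O(SAH^4/(\epsilon^2\zeta^2))$ samples. We determine how much sample reuse can save when the transitions are time-homogeneous, the rewards and costs are known and may depend on time, and $\epsilon\le1$. Random overlapping subsamples reduce the bound to $\tilde O(SAH^{7/2}/(\epsilon^2\zeta^2))$. No data-independent choice of reuse pattern, light-tailed i.i.d. perturbation and safety margin improves this by more than logarithmic factors. The lower bound assumes $S\ge H^4$, $H\ge\mathrm{polylog}(SA)$, $\zeta\le1/20$ and failure probability at most $1/H$. Without the constraint, the plug-in method has horizon exponent 3.

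## 1 Introduction

Anonymous (n.d.), which we call the source paper, shows that a constrained MDP (CMDP) can be learned from a generative model with one call to a black-box solver. Its algorithm estimates the model, adds i.i.d. noise to the rewards, subtracts the same noise from the costs, tightens the budget, and solves the resulting linear program. It uses $\tilde O(SAH^4/(\epsilon^2\zeta^2))$ samples, where $\zeta$ bounds the Slater constant from below.

One factor of $H$ pays for a fresh batch of samples at each step. The analysis needs these batches: it shows that the Lagrangian-optimal value functions at step $h+1$ form a chain, and then uses that this chain is independent of the samples at step $h$. Often, however, the dynamics do not change with time. Without a constraint, one can then pool the batches and save the factor $H$.

We show that with a constraint the plug-in method can save exactly $\sqrt H$, up to logarithms. Our contributions are:

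- **A lower bound for every reuse pattern.** We construct a CMDP in which backward induction measures the sampling error of one transition row and steers the policy toward its underestimated costs.
- **A matching algorithm.** Each step uses a random $H^{-1/2}$ fraction of a common pool. The solver remains a black box.

A *plug-in scheme* (Definition 1) is the source paper's algorithm with three freedoms: the batches may overlap in any pattern, the noise may have any light-tailed law, and the budget may be set to any value. All three are chosen without seeing the instance or the data. A scheme draws $N$ samples per state-action pair, uses $n$ of them at each step, and adds noise of standard deviation $\sigma$. It is *successful* if it returns a feasible $\epsilon$-optimal policy with probability $1-\delta$ on every time-homogeneous CMDP with Slater constant at least $\zeta$. Throughout, $\eta=\epsilon\zeta$.

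**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $\iota=\log(SAH)$. Assume $4\mid H$, $H\ge\iota^{c_0}$, $S\ge H^4$, $A\ge2$, $\epsilon\le1$, $\zeta\le1/20$, $\delta\le1/H$, and budget $B=H/2$. Whichever exact solver it uses, a successful plug-in scheme satisfies*
$$SAN\ \ge\ \frac{SAH^{7/2}}{\iota^{c_0}\epsilon^2\zeta^2}.$$
*If it pools all its samples ($n=N$), then also $N\ge H^4/(\iota^{c_0}\eta\max\{\eta,\sigma H^2\})$.*

The source paper's noise has $\sigma\le\epsilon/H^2$. So at constant $\zeta$, pooling the samples in its algorithm saves at most logarithmic factors.

**Theorem 2.** *Let $\epsilon,\zeta\in(0,1]$, $\delta\in(0,1)$ and $L=\log(4SAH/(\eta\delta))$. The scheme in (1) below is successful with any exact solver and uses $O(SAH^{7/2}L^2/(\epsilon^2\zeta^2))$ samples.*

The exponent $7/2$ is the price of the single oblivious call. It is not the minimax exponent, as the following benchmark shows. We include it for comparison and claim no novelty for it.

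**Proposition 3.** *Consider the setting of Theorem 2. (a) Without a constraint, the pooled plug-in method needs $O(SAH^3L/\epsilon^2)$ samples. (b) With the constraint, an algorithm that makes many planning calls, validates on fresh samples and outputs a mixture of policies needs $O(SAH^3L/\eta^2)$ samples.*

**Organization.** Section 2 fixes the model. Section 3 defines plug-in schemes and outlines the arguments. Section 4 proves both theorems, with supporting proofs in the appendices.

### 1.1 Related Works

**Constrained MDPs.** Vaswani et al. (2022) obtain minimax rates for discounted CMDPs with a specific primal-dual solver, using reward perturbation and a grid of multipliers. For time-homogeneous finite-horizon CMDPs, HasanzadeZonuzy et al. (2021) give an optimistic method with $\tilde O(S^2AH^3/\epsilon^2)$ samples, for small $\epsilon$ and allowing violation $\epsilon$. The source paper's $H^4$ is the best bound linear in $S$ that we know for a single black-box call. Our Lemma 5 is a quantitative form of its observation that only one tie occurs at a time.

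**Plug-in methods without constraints.** Agarwal et al. (2020) and Li et al. (2024) prove optimality of the plug-in method in discounted MDPs. For time-homogeneous finite-horizon MDPs and small $\epsilon$, Sidford et al. (2018) attain $H^3$ by variance reduction, and Yin and Wang (2021) attain it by plugging in. Our proof of Proposition 3 uses an $H$-dimensional net as in Cui and Yang (2020).

**Adaptive data analysis.** Answering $T$ adaptive queries to constant accuracy takes about $\sqrt T$ samples for natural or efficient mechanisms (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Bassily et al., 2016). Our hard instance is related to the attacks of Dwork et al. (2015) and Blum and Hardt (2015). Those attacks do not apply directly, because here the attacker is a fixed linear program that can only average and maximize.

Our upper bound uses leave-one-out stability (Feldman and Steinke, 2018) and subsampling (Fish et al., 2020; Blanc, 2023). Blanc's information bound is linear in the number of possible answers, whereas we need logarithmic dependence. Shenfeld and Ligett (2021) give variance-dependent guarantees for additive noise. Two steps in Lemma 6 follow ideas of Barnes and Özgür (2021) and Esposito et al. (2021).

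## 2 Preliminaries

**Constrained MDP.** A CMDP has $S$ states, $A$ actions, horizon $H$, an initial state, a budget $B$, and a kernel $P_{s,a}$ that does not depend on time. The rewards $R_{s,a,h}$ and costs $C_{s,a,h}$ lie in $[0,1]$ and are known.

For a policy $\pi$, a kernel $P'$ and a payoff $X$, let $V^{\pi,P'}(X)$ be the expected total of $X$ from the initial state. Let $V_h^{\pi,P'}(X)$ be the value function at step $h$. Put
$$V^*=\max\{V^{\pi,P}(R):V^{\pi,P}(C)\le B\},\qquad \check\zeta=\frac{B-\min_\pi V^{\pi,P}(C)}{H}.$$
A policy is *$\epsilon$-strictly-optimal* if it is feasible and has reward at least $V^*-\epsilon$.

**The learning problem.** The learner can sample from any $P_{s,a}$. It is promised that $\check\zeta\ge\zeta$, and it must return an $\epsilon$-strictly-optimal policy with probability $1-\delta$.

**Notations.** We write $Pf$ and $\mathbb V(P,f)$ for the mean and variance of $f$ under $P$. The symbols $O(\cdot)$ and $c$ denote absolute constants. In the lower bound, $a\lesssim b$ means $a\le\iota^{O(1)}b$. Taking $c_0$ large makes $\iota$ exceed any given constant and makes every such power of $\iota$ smaller than $H^{0.01}$.

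## 3 Algorithm and Technique Overview

### 3.1 Algorithm Description

> **Algorithm 1 (Plug-in with sample reuse).**
> 1. For each $(s,a)$, draw a pool of $N$ samples from $P_{s,a}$.
> 2. Draw index sets $I_{s,a,h}\subseteq[N]$ of size $n$. Let $\hat P_{s,a,h}$ be the empirical distribution of the indexed samples.
> 3. Draw $\varsigma_{s,a,h}\sim\mathcal D$ independently. Set $\tilde R=R+\varsigma$, $\tilde C=C-\varsigma$ and $\tilde P=(1-\alpha)\hat P+\frac\alpha S\mathbf 1$.
> 4. Return the Markov policy $\pi$ given by an exact solution of the linear program for $(\tilde P,\tilde R,\tilde C,B')$. If the program is infeasible, fail.

**Definition 1.** A *plug-in scheme* is Algorithm 1 with a choice of $n\le N$, $B'\in\mathbb R$, $\alpha\in[0,\eta/H^5]$, a joint law of the index sets, and a light-tailed law $\mathcal D$. These choices may depend only on $(S,A,H,B,\epsilon,\zeta,\delta)$. The pools, the index sets and the noise are independent. A law with mean $\mu$ and standard deviation $\sigma$ is *light-tailed* if $\sigma=0$ or $\mathbb E\exp(|\varsigma-\mu|/(10\sigma))\le2$.

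Gaussian, Laplace and uniform noise, including the source paper's discrete uniform noise, are light-tailed. The source paper uses disjoint index sets. Pooling is the case $n=N$.

For Theorem 2, take a large absolute constant $c_1$ and set
$$K=\lceil\sqrt H\rceil+1,\quad n=\Big\lceil\frac{c_1H^3L^2}{\eta^2}\Big\rceil,\quad N=nK,\quad b=\frac{\eta}{60HL},\quad\alpha=\frac{\eta}{60H^5},\quad B'=B-\frac\eta{20}.\tag{1}$$
Let $\mathcal D$ be the centered Laplace law with scale $b$. Split each pool into $n$ groups of size $K$. Each $I_{s,a,h}$ takes one uniformly random member of each group, independently of all other choices.

### 3.2 Technique Summary

This subsection is informal.

**Main difficulty in reusing samples.** Two actions can be nearly tied in the Lagrangian and still differ in cost by order $H$. A small sampling error can then decide the tie. Without a constraint this is harmless. With a constraint, many such decisions can bias the estimated cost in the same direction.

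**The hard instance.** One state has $k$ rare successors and can be visited at many times. Different visits measure different random linear statistics of its sampling error. After each rare successor we place a near-tie that sees the error in that successor's probability, with strength about $\sqrt{H^3/N}/k^{3/2}$. If this signal beats the noise, the cost is underestimated by about $\sqrt{kH^3/N}$.

A successful scheme cannot use noise much larger than $\eta/H$. At $k=\sqrt H$, the signal reaches $\eta/H$ and the bias reaches $\eta$ at the same sample size, $N\approx H^{7/2}/\eta^2$.

**Our solution.** For a fixed multiplier, backward induction asks each row $H$ adaptive queries. The Laplace noise limits each answer to $O(L)$ nats of information. Subsampling reduces what the answer reveals about the pool to $O(L/K)$. The total leakage $HL/K$ is then matched by the $K$-fold larger pool when $K\approx\sqrt H$.

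## 4 Analysis

### 4.1 Basic properties of perturbed planning

By linear programming duality, the output $\pi$ is optimal under $\tilde P$ for the unconstrained reward $\lambda\tilde R-(1-\lambda)\tilde C$, for some $\lambda\in(0,1]$. The budget constraint is tight if $\lambda<1$. In particular, $\pi$ plays only optimal actions for this reward at every $(s,h)$ that it reaches under $\tilde P$. Replacing $\tilde P$ by $\hat P$ changes the value of a bounded payoff by $O(\alpha H^2)$.

In the rest of this subsection and in Sections 4.2 and 4.3, we assume the hypotheses of Theorem 1 and fix a successful scheme. Write $\varsigma^\circ=\varsigma-\mu$ and $\Delta=B-B'-H\mu$.

**Lemma 1.** $\sigma=O(\eta/H)$, $\ |\Delta|=O(\iota\eta)$, *and* $\sqrt{H^3/n}=O(\iota\eta)$.

The proof, in Appendix B.1, runs the scheme on three simple instances. The main step is the next inequality.

**Lemma 2.** *For every integer $k\in[\sqrt H,H]$,*
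$$\frac{H^3}{N}\ \lesssim\ \eta k\sigma+\frac{\eta H}{\sqrt n}+\frac{\eta^2}{k}.\tag{2}$$

### 4.2 The hard instance

Set
$$\ell=\lceil\iota^3\rceil,\quad m=\Big\lfloor\frac H{4\ell}\Big\rfloor,\quad \ell_0=\lceil\log_2m\rceil,\quad q=\frac1H,\quad p=\frac qk,\quad W=\frac H{16}.$$
*Slot* $t\in[m]$ is the time $t\ell$. The instance depends on the following independent random choices.

- Each slot has an *owner* $j(t)$, which is $0$ with probability $1/2$ and otherwise uniform on $[k]$.
- Each $j\in[k]$ has a uniform sign $a_j\in\{\pm1\}$ and a uniformly random set $E_j\subseteq[k]$.
- An *offset* $g$ is uniform on $[-\tau,\tau]$, where $\tau\le\eta$ is fixed in (4).

Put $c_{j,i}=(1+a_j)/2-\mathbb I[i\in E_j]$. Then $c_{j,i}\in\{0,a_j\}$, and
$$\mathbb E\big[c_{j,i}\,\mathbb I[i'\in E_j]\big]=-\tfrac14\mathbb I[i'=i].\tag{3}$$

We specify payoffs $(u,v)$ and set $R=\frac12+u+v$ and $C=\frac12+u-v$. Up to an additive constant, the Lagrangian reward is then $\theta u+v+\varsigma^\circ$, where $\theta=2\lambda-1$. Payoffs not mentioned below are zero.

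**Trap.** An absorbing trap has $(u,v)=(0,-\frac12)$. The actions described below are called *proper*. Every other action has payoff $(0,-\frac12)$ and leads to the trap. Unused states are copies of the trap.

**Hub.** The state $x$ has one proper action. It moves to $y_i$ with probability $p$ for each $i\in[k]$, and to $y_0$ with probability $1-q$. At a slot with owner $j\ge1$, it charges the *fee* $v=-Wp|E_j|$.

**Trees and stamps.** Each $y_i$ is the root of a binary tree of depth $\ell_0$ with deterministic moves. Its leaves are states $z_{t,i}$, $t\in[m]$, and surplus leaves are the trap. The leaf $z_{t,i}$ carries the *stamp* $t\ell+\ell_0+1$. A stamped state has payoff $(0,-\frac12)$ at every time other than its stamp.

**Tracks.** There are numbered tracks $0,\dots,k$ and four terminal tracks, one *plain* and one *winning* for each sign. Track $j\ge1$ has sign $a_j$. Each track consists of $H$ lanes, and each lane has one stamped state for each time. To *join* a track from stamp $h$ is to move to stamp $h+1$ of a uniformly random lane.

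A lane state moves to the next state of its lane, with three exceptions:

- On track $j$, stamp $t\ell-1$ moves to $x$ if $j(t)=j$.
- On track $0$, stamp $H/2-1$ moves to a state $z_*$ with stamp $H/2$.
- Stamp $H$ moves to the trap.

In the last $H/2$ steps, a track of sign $a$ pays $u=a/8$, for a total of $aW$. A winning track also pays $v=1/8$, for a total *prize* of $W$. The initial state is stamp $1$ of a lane of track $0$.

**Leaves and decisions.**

- The leaf $z_{t,0}$ joins track $j(t)$.
- If $i\ge1$ and $j(t)=j\ge1$, then $z_{t,i}$ joins a terminal track of sign $a_j$. It joins the winning one exactly when $i\in E_j$.
- If $i\ge1$ and $j(t)=0$, then $z_{t,i}$ is a *decision* with proper actions $a=\pm1$. Action $a$ pays $v=\min(0,ag)$ and draws $j$ uniformly from $[k]$. It joins track $j$ if $c_{j,i}=a$, and otherwise the plain track of sign $a$.
- At $z_*$, action $a=\pm1$ joins the plain track of sign $a$.

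The kernel is time-homogeneous and uses fewer than $H^4$ states. Call a policy *regular* if it uses proper actions and, in a tree, heads for the leaf of the latest slot. A regular trajectory visits every stamped state on time. It makes exactly one choice $a=\pm1$, at a decision or at $z_*$, and then collects $u=aW$ in total.

Under $P$, each fee equals the expected prize. So every regular policy has $-\tau\le V^{\pi,P}(v)\le0$. Always choosing $-1$ costs at most $H/2-W+\tau$, which gives $\check\zeta\ge1/20$.

### 4.3 The lower bound (Proof of Theorem 1)

**Overlaps.** Let $I_t$ be the hub's index set at slot $t$. For a set $\mathcal T$ of slots, define
$$\rho_{tt'}=\frac{|I_t\cap I_{t'}|}{n^2},\qquad\Phi(\mathcal T)=\sum_{t,t'\in\mathcal T}\rho_{tt'}=\Big\|\frac1n\sum_{t\in\mathcal T}\mathbf 1_{I_t}\Big\|_2^2.$$
Write $\Phi=\Phi([m])$. Then $m/n\le\Phi\le m^2/n$, and Cauchy–Schwarz gives $\Phi\ge m^2/N$. Hence some number $\Phi_0\in[m^2/(2N),m^2/n]$ satisfies $\Phi\in[\Phi_0,2\Phi_0]$ with probability at least $1/(2\iota)$.

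If $\Phi_0<2m/n$, then $H^3/N\lesssim H^2/n\lesssim\eta H/\sqrt n$ by Lemma 1, and (2) holds. So assume $\Phi_0\ge2m/n$, and set
$$\tau=\iota^2\Big(\sigma+\frac\eta{H^2}+\frac H{k\sqrt n}+\frac{\sqrt{H\Phi_0}}{k^{3/2}}\Big).\tag{4}$$
Lemma 1 gives $\tau\lesssim\eta/\sqrt H$, so $\tau\le\eta$.

Define
$$\Phi_j=\Phi(\{t:j(t)=j\}),\qquad\Psi=\sum_{t<t':\ j(t)=0,\ j(t')\ge1}\rho_{tt'}.$$
Given the index sets, $\Psi$ lies in $[0,M]$ with $M=(\Phi-m/n)/2$, and its mean is $M/4$. So $\Psi\ge M/8$ with probability at least $1/8$. Also $\mathbb E\sum_{j\ge1}\Phi_j\le m/n+\Phi/k$. By Markov's inequality, with probability at least $1/(32\iota)$ over the index sets and owners,
$$\Phi\le2\Phi_0,\qquad\Psi\ge\Phi_0/32,\qquad\sum_{j\ge1}\Phi_j\le32(m/n+\Phi_0/k).\tag{5}$$
The scheme fails with probability at most $\delta$ on every instance. We may therefore **fix index sets and owners** that satisfy (5) and have conditional failure probability at most $32\iota\delta$. From now on all probabilities are conditional on this choice.

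**The signal.** For $E\subseteq[k]$, let $\xi_t(E)$ be the empirical probability of $\{y_i:i\in E\}$ at slot $t$, minus its true value $p|E|$. For $t<t'$, let $\omega_{tt'}=(1-q)^r\ge3/4$, where $r$ counts the slots strictly between $t$ and $t'$ with owner $j(t')$. Define
$$\Xi_{t,j}(E)=\sum_{t'>t:\ j(t')=j}\omega_{tt'}\xi_{t'}(E),\qquad\Gamma_{t,i}=\frac Wk\sum_{j=1}^kc_{j,i}\,\Xi_{t,j}(E_j).$$
The hub's pool is independent of the signs and sets. So (3) gives
$$\mathbb E[\Gamma_{t,i}\mid\text{hub's pool}]=-\frac W{4k}\sum_{t'>t:\ j(t')\ge1}\omega_{tt'}\xi_{t'}(i).\tag{6}$$

Let $Z_{t,i}$ be the expected total of $\varsigma^\circ$ under $\hat P$ for action $+1$ at the decision $z_{t,i}$, minus that for action $-1$, continuing regularly. Define $Z_*$ in the same way at $z_*$. Put
$$G_{t,i}=\Gamma_{t,i}+Z_{t,i}-Z_*.$$

**Lemma 3.** *There is an event $\mathcal G$, independent of $g$ and of probability at least $1-H^{-10}$, on which the following hold.*

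*(a) Every $|\varsigma^\circ_{s,a,h}|$ is $O(\iota\sigma)$.*

*(b) Every nonzero transition probability is estimated within a factor in $[\frac12,\frac32]$. A decision action that can join track $j\ge1$ does so under $\hat P$ with probability $(1+O(\sqrt{\iota k/n}))/k$.*

*(c) $|\xi_t(E)|=O(\sqrt{\iota p|E|/n})$ whenever $E$ is a singleton, $[k]$, or some $E_j$.*

*(d) Every $|G_{t,i}|$ is at most $\tau/2$.*

*Proof.* Part (a) follows from the light tail and a union bound. Nonzero transition probabilities are at least $H^{-2}$, and $n\ge cH^3/\iota^2$, so Chernoff bounds give (b).

Fix a set $\mathcal T$ of slots, weights $\omega_t\in[0,1]$ and a nonempty set $E$. Then $\sum_{t\in\mathcal T}\omega_t\xi_t(E)$ is a weighted sum of independent centered indicators, one for each pool sample. Its variance is at most $p|E|\Phi(\mathcal T)$. Each weight is at most $|\mathcal T|/n\le\sqrt{\Phi(\mathcal T)m/n}$, and $\iota m/n=O(H^{-2})=O(p)$. By Bernstein's inequality, with probability $1-H^{-20}$,
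$$\Big|\sum_{t\in\mathcal T}\omega_t\xi_t(E)\Big|=O\Big(\sqrt{\iota p|E|\Phi(\mathcal T)}\Big).\tag{7}$$
A union bound gives (c).

For (d), apply (7) to every $\Xi_{t,j}(i)$, every $\Xi_{t,j}([k])$ and every sum in (6), and condition on the hub's pool. The terms $c_{j,i}\Xi_{t,j}(E_j)$ are independent over $j$. Since $\Xi_{t,j}(E_j)=\frac12\Xi_{t,j}([k])+\frac12\sum_{i'}\pm\Xi_{t,j}(i')$ with uniform signs, term $j$ has sub-Gaussian norm $O(\sqrt{\iota q\Phi_j})$. By (5), (6) and Hoeffding's inequality, with probability $1-H^{-20}$,
$$|\Gamma_{t,i}|=O\Big(\frac{\iota W}k\sqrt{q(m/n+\Phi_0/k)}\Big)=O(\tau/\iota).$$

Finally, assume (b) and consider the occupancy measure under $\hat P$ of one action at a decision or at $z_*$, continued regularly. At each later time, every lane state has mass at most $3/H$. The mass outside the lanes comes from a single numbered track and is at most $3/(2k)$. The squared $\ell_2$ norm of the occupancy measure is therefore at most $1+H(3/H+9/(4k^2))\le7$. The noise is independent of $\hat P$, so Bernstein's inequality for light-tailed variables gives $|Z_{t,i}|,|Z_*|=O(\iota\sigma)=O(\tau/\iota)$. A union bound completes the proof. ∎

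By (c) and Lemma 1, on $\mathcal G$ we have
$$W\sum_t|\xi_t([k])|+W\sum_{t:\,j(t)\ge1}|\xi_t(E_{j(t)})|=O(\eta),\qquad W\sum_{t,i}|\xi_t(i)|\lesssim\eta\sqrt H.\tag{8}$$

**Lemma 4.** *On $\mathcal G$, any solution $\pi$ of the linear program is regular on the states it reaches under $P$, and $|V^{\pi,\hat P}(u)|=O(\iota\eta)$. At every decision $z_{t,i}$ with $|g+G_{t,i}|>2\tau/\sqrt H$, it plays $\mathrm{sign}(g+G_{t,i})$.*

*Proof.* The prize is the only positive contribution to $v$. To collect it, a trajectory must leave the hub at a slot with owner $j\ge1$ through an exit in $E_j$. Under $\hat P$, the expected prize minus the fee at that visit is at most $W\xi_t(E_j)$, with equality for regular policies.

By (8), (a) and Lemma 1, we can choose $\Lambda=O(\iota\eta)$ such that:

- $|\Delta|\le\Lambda$;
- every policy has $V^{\cdot,\tilde P}(v+\varsigma^\circ)\le\Lambda$;
- the regular policy that always chooses $\mathrm{sign}(\theta)$ has Lagrangian value at least $|\theta|W-\Lambda$.

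*The multiplier.* Write $U=V^{\pi,\tilde P}(u)$ and $y=V^{\pi,\tilde P}(v+\varsigma^\circ)$. Optimality gives $\theta U+y\ge|\theta|W-\Lambda$. Since $|U|\le W$, we get $|y|\le\Lambda$.

The budget constraint reads $U-y\le-\Delta$, with equality if $\theta<1$. Thus $U\le2\Lambda$ always, and $|U|\le2\Lambda$ if $\theta<1$. In both cases $\theta U\le2\Lambda$, so $|\theta|W\le4\Lambda$. Hence $\theta<1$ and $|U|\le2\Lambda$.

*Regularity.* Consider a state and time that a regular policy can visit. An improper action earns at most $-0.4$ per remaining step in the Lagrangian, while a regular continuation earns at least $-1/4$ per step. So improper actions are not optimal.

In a tree, a wrong branch leads to the trap or to a leaf with the wrong stamp. The trajectory then pays $1/2$ for at least $\ell-\ell_0-1\ge\ell/2$ steps before it can return to the hub. Its value is at most $-\ell/4+O(\Lambda)$, whereas the correct branch has value at least $-O(\Lambda)$. Since $\ell\ge\iota^3$, only the correct branch is optimal.

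By (b), $\hat P$ and $P$ have the same supports. Induction on time now shows that $\pi$ is regular wherever it goes under $P$, and that it reaches every decision.

*The decisions.* Under $\hat P$, the state $z_*$ is reached with probability at least $0.9$. Since $|U|\le2\Lambda\ll W$, the policy must randomize there. Its two actions are therefore tied:
$$2\theta W+Z_*=O(\alpha H^2).$$

At the decision $z_{t,i}$, the advantage of $+1$ over $-1$ is
$$g+\hat\Gamma_{t,i}+Z_{t,i}+2\theta W+O(\alpha H^2).$$
Here $\hat\Gamma_{t,i}$ is $\Gamma_{t,i}$ with each visiting probability $\omega_{tt'}/k$ replaced by its value under $\hat P$. By (b) and (c), each of these changes by $O(\sqrt{\iota H/n}/k)$. Then (8) and (4) give
$$|\hat\Gamma_{t,i}-\Gamma_{t,i}|=O\big(\eta\sqrt{\iota H/n}/k\big)\le\tau/\sqrt H.$$
The terms $O(\alpha H^2)$ total at most $\tau/H$. So the advantage is within $2\tau/\sqrt H$ of $g+G_{t,i}$. ∎

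**Proof of Lemma 2.** For a slot with $j(t)=0$, let $d_t\ge3/4$ be the probability under $P$ that a regular trajectory is at the hub. When the scheme succeeds, let $f_{t,i}$ be the mean action of $\pi$ at $z_{t,i}$. Otherwise let $f_{t,i}=\mathrm{sign}(g+G_{t,i})$. Define
$$Y=-W\sum_{t:\,j(t)=0}\sum_{i=1}^kd_t\,\xi_t(i)f_{t,i},\qquad Q=-\frac W\tau\sum_{t:\,j(t)=0}\sum_{i=1}^kd_t\,\xi_t(i)G_{t,i}.$$

*Upper bound on $Y$.* Suppose $\mathcal G$ holds and the scheme succeeds. Under $P$, the decision $z_{t,i}$ is reached with probability $d_tp$. Under $\hat P$ it is reached with probability $\hat d_t(p+\xi_t(i))$, where $|\hat d_t-d_t|\le\sum_{t'}|\xi_{t'}([k])|$. The same bound holds for the change in the probability of reaching $z_*$. So (8) gives
$$V^{\pi,P}(u)-V^{\pi,\hat P}(u)=Y+O(\eta).$$
Feasibility gives $V^{\pi,P}(u)\le V^{\pi,P}(v)\le0$. Lemma 4 then yields $Y\le O(\iota\eta)$.

Whether or not the scheme succeeds, (8) gives $|Y|\lesssim\eta\sqrt H$ on $\mathcal G$. The failure probability is at most $32\iota/H$, so
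$$\mathbb E[Y\,\mathbb I_{\mathcal G}]\lesssim\eta.$$

*Passing from $Y$ to $Q$.* On $\mathcal G$, average over the uniform offset $g$. By Lemmas 3(d) and 4,
$$\mathbb E_g f_{t,i}=G_{t,i}/\tau+O(H^{-1/2}).$$
So $|\mathbb E_gY-Q|\lesssim\eta$ on $\mathcal G$, by (8).

For the complement of $\mathcal G$ we use moments. We have $\|\xi_t(E)\|_{L^4}=O(n^{-1/2})$. The triangle inequality gives $\|G_{t,i}\|_{L^4}=O(H^2/(k\sqrt n)+H\sigma)=O(H\tau)$. Hence $\|Q\|_{L^2}=O(H^4/\sqrt n)\lesssim H^3\eta$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $\eta$ to $\mathbb EQ$. We conclude that $\mathbb EQ\lesssim\eta$.

*Lower bound on $Q$.* The terms $Z_{t,i}$ and $Z_*$ have mean zero given the pools and the instance. Also $\mathbb E[\xi_t(i)\xi_{t'}(i)]=p(1-p)\rho_{tt'}$. By (6) and (5),
$$\mathbb EQ=\frac{W^2q(1-p)}{4k\tau}\sum_{t<t':\ j(t)=0,\ j(t')\ge1}d_t\,\omega_{tt'}\rho_{tt'}\ \ge\ c\,\frac{H\Phi_0}{k\tau}.$$

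Put $F=H\Phi_0$. The two bounds give $F\lesssim\eta k\tau$. By (4) and $k\le H$,
$$F\lesssim\eta k\sigma+\frac{\eta^2}k+\frac{\eta H}{\sqrt n}+\eta\sqrt{F/k}.$$
If the last term is the largest, then $F\lesssim\eta^2/k$, so that term can be dropped. Since $H^3/N\lesssim F$, we obtain (2). ∎

**Proof of Theorem 1.** Take $k=\lceil\sqrt H\rceil$ in (2). By Lemma 1, all three terms on the right are $\lesssim\eta^2/\sqrt H$. This proves the first claim.

If $n=N$, take $k=H$. Either the middle term is the largest, which gives $H^4/\eta^2\lesssim N$, or $H^3/N\lesssim\eta\max\{\eta,\sigma H^2\}/H$. Both cases imply the second claim. ∎

### 4.4 The upper bound (Proof of Theorem 2)

We now use the parameters in (1). For $\lambda\in[0,1]$, let $\pi^\lambda$ be the deterministic policy found by backward induction for $\tilde P$ and the reward $\lambda R-(1-\lambda)C+\varsigma$, with a fixed tie-breaking rule. A *variant* of $\pi^\lambda$ overwrites its action at one pair $(s,h)$. Let $\mathcal N$ be a $\gamma$-net of $[0,1]$ with at most $2/\gamma$ points, where $\gamma=\delta b^2/(128S^2A^4H^4)$.

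**Lemma 5.** *With probability $1-\delta/4$, the following holds for every solution $\pi$ of the linear program. For some $\lambda\in\mathcal N$, a mixture of variants of $\pi^\lambda$ has the same values as $\pi$ under every kernel and payoff.*

*Proof.* Fix $\lambda\in\mathcal N$. Call $(s,h)$ *close* if its two largest $Q$-values differ by at most $4H\gamma$. Given $\tilde P$ and the noise after step $h$, each $Q$-value at step $h$ is a constant plus its own Laplace variable. So $(s,h)$ is close with conditional probability at most $4A^2H\gamma/b$, independently over $s$.

Two distinct pairs are therefore both close with probability at most $(4A^2H\gamma/b)^2$. By a union bound, with probability $1-\delta/4$, every $\lambda\in\mathcal N$ has at most one close pair.

The $Q$-values are $2H$-Lipschitz in $\lambda$. Since $\alpha>0$, the policy $\pi$ reaches every state at every step $h\ge2$. So it agrees with $\pi^\lambda$ at the nearest net point, except possibly at one pair. That pair is visited at most once, so randomizing there is the same as mixing variants. ∎

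The next lemma replaces the source paper's independence between steps. Its proof is in Appendix B.2.

**Lemma 6.** *Consider one pool, drawn from a distribution $P$. In round $r=1,\dots,H$, a function $\phi_r$ with values in $[-2H,2H]$ is chosen from the earlier answers. The answer is $Y_r=\hat P_r\phi_r+\varsigma_r$, with a fresh subsample and fresh noise as in (1). Fix $r$, and let $f$ be a function with values in $[0,M]$ chosen from $Y_1,\dots,Y_{r-1}$. With probability $1-\delta'$,*
$$|(\hat P_r-P)f|\le\sqrt{\epsilon_0\mathbb V(P,f)}+M\epsilon_0,\qquad\text{where }\epsilon_0=O\big(L\log(4/\delta')/n\big).$$

Fix $\lambda\in\mathcal N$ and a pair $(s,a)$. Condition on the pools, index sets and noise of all other pairs. Backward induction accesses the pool of $(s,a)$ only through the numbers
$$(1-\alpha)\hat P_{s,a,h}U_{h+1}+\varsigma_{s,a,h},\qquad h=H,\dots,1,$$
where $U_{h+1}$ is the current value function.

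For the analysis, clip $U_{h+1}$ to $[-2H,2H]$. This changes nothing on the event $\max|\varsigma|\le bL$, which has probability at least $1-\delta/4$. Lemma 6 now applies. For a fixed variant $\pi'$ and $X\in\{R,C\}$, the *true* value function $V_{h+1}^{\pi',P}(X)$ is determined by the answers at steps after $h$.

We also need a comparator. Mix an optimal policy with a minimum-cost policy, giving the latter weight $\epsilon/(10H)$. Since $\check\zeta\ge\zeta$, the result $\pi^\circ$ satisfies
$$V^{\pi^\circ,P}(C)\le B-\eta/10,\qquad V^{\pi^\circ,P}(R)\ge V^*-\epsilon/10.\tag{9}$$
By Carathéodory's theorem, we may take $\pi^\circ$ to be a mixture of three fixed deterministic policies.

Apply Lemma 6 to the true value functions, and to their squares, of these three policies and of all variants. A union bound over all of these and all $(s,a,h)$, with total failure probability $\delta/4$, needs only $\log(1/\delta')=O(L)$. So $\epsilon_0=O(\eta^2/(c_1H^3))$.

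For large $c_1$, Lemma 7 in Appendix A shows that replacing $P$ by $\hat P$ changes the reward and cost of each of these policies by at most $\eta/60$. Passing to $\tilde P$ and adding the noise each contribute at most $\eta/60$ more. By Lemma 5, the perturbed and true values of both $\pi$ and $\pi^\circ$ differ by at most $\eta/20$.

By (9), $\pi^\circ$ is feasible for the linear program. Hence
$$V^{\pi,P}(C)\le B'+\eta/20=B,\qquad V^{\pi,P}(R)\ge V^*-\epsilon/10-\eta/10\ge V^*-\epsilon.$$
The number of samples is $SAnK=O(SAH^{7/2}L^2/\eta^2)$. ∎

## 5 Conclusion

In the regime of Theorem 1, the best plug-in scheme for time-homogeneous CMDPs needs $\tilde\Theta(SAH^{7/2}/(\epsilon^2\zeta^2))$ samples. Random overlap attains this rate. Pooling with the source paper's noise leaves the horizon exponent at 4.

The lower bound uses time-dependent rewards and costs, which the source paper's model allows. It does not cover time-independent payoffs, heavy-tailed noise, data-dependent margins, or constant failure probability. We have not determined the exponent in those cases.

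## A Technical Lemmas

Symbols introduced in the appendices are local to each proof.

**Lemma 7.** *Let $\pi$ be deterministic, let $X$ take values in $[0,1]$, and write $V_h=V_h^{\pi,P}(X)$. Suppose $\epsilon_0\le H^{-2}$, and for all $(s,a,h)$,*
$$|(\hat P-P)V_{h+1}|\le\sqrt{\epsilon_0\mathbb V(P,V_{h+1})}+H\epsilon_0,\qquad|(\hat P-P)V_{h+1}^2|\le2H^2\sqrt{\epsilon_0}.$$
*Then $|V^{\pi,\hat P}(X)-V^{\pi,P}(X)|\le3\sqrt{H^3\epsilon_0}$.*

*Proof.* Let $\hat{\mathbb E}$ be expectation under $(\pi,\hat P)$. The difference of values equals $\hat{\mathbb E}\sum_h(\hat P-P)V_{h+1}$. By the second hypothesis and the Bellman equation,
$$\hat{\mathbb E}\sum_h\mathbb V(P,V_{h+1})\le2H^3\sqrt{\epsilon_0}+\hat{\mathbb E}\sum_h\big[V_{h+1}(s_{h+1})^2-(V_h(s_h)-X_{s_h,a_h,h})^2\big]\le4H^2.$$
The first hypothesis and Cauchy–Schwarz bound the difference by $2\sqrt{H^3\epsilon_0}+H^2\epsilon_0$. ∎

**Lemma 8.** *Let $D_1,\dots,D_H$ be martingale differences in Euclidean space with $\mathbb E[\exp(\|D_r\|^2/\kappa)\mid\text{past}]\le e$. Then $\mathbb E\exp(\|\sum_rD_r\|^2/(32H\kappa))\le e$.*

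*Proof.* If $\mathbb EZ=0$ and $\mathbb Ee^{Z^2}\le e$, then $\mathbb Ee^{tZ}\le e^{t^2}$. This follows from $e^x\le x+e^{x^2}$ when $|t|\le1$, and from $tZ\le(t^2+Z^2)/2$ otherwise.

Let $M=\sum_{r'<r}D_{r'}$ and $\beta\le1/(16H\kappa)$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\big[e^{\beta\|M+D_r\|^2}\mid\text{past}\big]\le\exp\big(\beta(1+8\beta\kappa)\|M\|^2+\beta\kappa\big)\le\exp\Big(\beta\big(1+\tfrac1{2H}\big)\|M\|^2+\tfrac1{16H}\Big).$$
Iterate backward from $\beta=1/(32H\kappa)$. The coefficient at most doubles, because $(1+1/(2H))^H\le2$. ∎

**Lemma 9.** *Let $X=(X_1,\dots,X_N)$ have independent, finitely valued coordinates. Let $Y$ have positive conditional density $\mathcal L_y(X)$. For each $i$, let $\mathcal L_{y,i}(X)>0$ not depend on $X_i$, and put $F_i=\log(\mathcal L_y/\mathcal L_{y,i})$. Suppose $|F_i|\le1/2$ everywhere, and $\mathbb E\exp(\|F\|^2/\mathcal I)\le e$ for some $\mathcal I\ge1$. If $\mathbb P[X\in E_y]\le\beta$ for every fixed $y$, then $\mathbb P[X\in E_Y]\le e\beta^{1/(3\mathcal I)}$.*

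*Proof.* Put $a=1+1/(2\mathcal I)$. Let $\|\mathcal L_y\|_a$ be the $L^a$ norm over $X$, and let $T=\int\|\mathcal L_y\|_a\,dy$, which is finite. By Hölder's inequality, $\mathbb P[X\in E_Y]\le T\beta^{(a-1)/a}$. It suffices to prove $T\le e$.

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th one, then
$$\mathbb E[Ze^Z]-\mathbb E[e^Z]\log\mathbb E[e^Z]\le\sum_i\mathbb E\big[e^Z\varphi(Z_i-Z)\big],\qquad\varphi(x)=e^x-x-1.$$
Take $Z=a\log\mathcal L_y$ and $Z_i=a\log\mathcal L_{y,i}$. Since $\varphi(x)\le x^2$ for $|x|\le1$,
$$\mathbb E_X\big[\mathcal L_y^a\log(\mathcal L_y/\|\mathcal L_y\|_a)\big]\le a\,\mathbb E_X\big[\mathcal L_y^a\|F\|^2\big].$$

Let $\nu$ be the probability measure with density $T^{-1}(\mathcal L_y/\|\mathcal L_y\|_a)^{a-1}$ relative to the law of $(X,Y)$. Let $\mathcal K<\infty$ be its relative entropy with respect to that law. Multiplying the last display by $T^{-1}\|\mathcal L_y\|_a^{1-a}$ and integrating over $y$ gives
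$$\mathcal K+\log T=(a-1)\,\mathbb E_\nu\log(\mathcal L_y/\|\mathcal L_y\|_a)\le a(a-1)\,\mathbb E_\nu\|F\|^2.$$
The Donsker–Varadhan inequality gives $\mathbb E_\nu\|F\|^2\le\mathcal I(\mathcal K+1)$. Since $a(a-1)\mathcal I\le1$, we conclude that $\log T\le1$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 1

All three instances have the same first half. Action 1 at the initial state starts a deterministic *rich* path of $H/2$ steps with $(R,C)=(1,\frac12+4\zeta)$. All other actions start a *poor* path with $(R,C)=(0,\frac12-4\zeta)$. The paths then merge.

In the second half, $(R,C)=(\frac12+v,\frac12-v)$, and the largest true expected total of $v$ is zero. Unused states are absorbing with $R=C=\frac12$. Thus $\check\zeta\ge2\zeta$.

Let $r$ be the expected total of $R-\frac12$ in the first half, and $y\le0$ the expected total of $v$. The reward is $H/2+r+y$ and the cost is $H/2+8\zeta r-y$. So $V^*=H/2$, and every $\epsilon$-strictly-optimal policy satisfies
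$$-\epsilon\le r\le0,\qquad y\ge-8\eta,\qquad B-8\eta\le V^{\pi,P}(C)\le B.\tag{10}$$

**The noise.** Suppose $\sigma>0$. Let the second half be a single path, on which action 1 has $v=0$ and all other actions have $v=-\gamma$, where $\gamma=\min(\sigma,\frac12)$.

If the noise of action 2 exceeds that of action 1 by more than $\gamma$, then action 2 has higher perturbed reward and lower perturbed cost. The solver then does not play action 1. The difference of the two noises is symmetric, with variance $2\sigma^2$ and fourth moment $O(\sigma^4)$. By the Paley–Zygmund inequality, this event has probability at least $c$ at each step, independently.

With probability at least $1/2$, therefore, $y\le-cH\gamma$. Since $\delta<1/2$, (10) gives $\sigma=O(\eta/H)$. Consequently, with probability $0.99$, we have $H\max|\varsigma^\circ|=O(\iota\eta)$. We work on this event in the next two instances.

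**The margin.** Take $v\equiv0$. By (10), a successful output randomizes between the two paths. Moving probability to the rich path increases the perturbed reward, so the budget constraint must be tight. The perturbed cost equals the true cost minus $H\mu$, up to $O(\iota\eta)$. Comparing with (10) gives $|\Delta|=O(\iota\eta)$.

**The batch size.** For $H/2<h\le3H/4$, use a separate state at each time. Action 1 is a gamble. It pays $v=1/8$, and with probability $q=1/H$ it moves to an absorbing state that pays $v=-1/2$ in each of the last $H/4$ steps. Otherwise it moves on. All other actions move on with $v=0$. Every policy has $y=0$.

Let $\hat y$ be the expected total of $v$ under $\hat P$. On success the constraint is tight as before, so the output has $\hat y=O(\iota\eta)$. No policy can have a value of $\hat y$ larger by more than $O(\iota\eta)$. Otherwise, adopting its second half would raise the perturbed reward and lower the perturbed cost.

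Let $\hat q_h$ be the estimate of $q$ at step $h$. The policy that gambles exactly when $\hat q_h<q$ has
$$\hat y\ge\frac34\cdot\frac H8\sum_h(q-\hat q_h)_+.$$
Put $w=\min(q,\sqrt{q/n})$. The summands are i.i.d. with second moment at most $w^2$. Their mean is at least $cw$. For $nq\le1$ this holds because $\mathbb P[\hat q_h=0]\ge1/4$. For $nq>1$ it follows from Hölder's inequality and the second and fourth binomial moments.

By Chebyshev's inequality, $\hat y\ge c\min(H,\sqrt{H^3/n})$ with probability at least $1/2$. Hence $\sqrt{H^3/n}=O(\iota\eta)$. ∎

### B.2 Proof of Lemma 6

**One round.** Fix the pool $X$ and the earlier answers. Let $J\in[K]^n$ be the uniformly random vector of selected positions, and let $\mathsf m$ be the density of the answer.

Suppose sample $i$ is at position $j$ of group $g$. Let $\mathsf m\cdot w_i$ be the density of the answer given $J_g=j$. Changing one coordinate of $J$ moves the noiseless answer by at most $4H/n\le b/(8H)$. For Laplace noise this gives $|w_i-1|\le1/(4H)$.

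The density given $J_g\ne j$ is $\mathsf m\cdot(1-D_i)$, where
$$D_i=\frac{w_i-1}{K-1}.$$
This density does not depend on $X_i$. Moreover, $D_i$ has mean zero under $\mathsf m$, and $|D_i|\le1/(4H)$.

Given the answer $y$, the posterior probability that $J_g=j$ is $w_i(y)/K$. The posterior of $J$ has density at most $1/(2b\,\mathsf m(y))$ relative to its uniform prior. Relative entropy to a product measure is at least the sum of the marginal relative entropies. Also $w\log w-w+1\ge(w-1)^2/3$ for $0<w\le3/2$. Therefore
$$\frac1{3K}\sum_i(w_i(y)-1)^2\le\log\frac1{2b\,\mathsf m(y)},\qquad\text{so}\qquad\|D\|^2\le\frac{12}K\log\frac1{2b\,\mathsf m(y)}.$$

Since $\mathsf m(y)\le(2b)^{-1}\exp(-\mathrm{dist}(y,[-2H,2H])/b)$,
$$\mathbb E\exp(K\|D\|^2/24)\le\int\sqrt{\mathsf m(y)/(2b)}\,dy\le2H/b+2.$$
Put $\kappa=24\log(2H/b+2)/K=O(L/K)$. Jensen's inequality gives $\mathbb E\exp(\|D\|^2/\kappa)\le e$.

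**All rounds.** Write $D_r$ and $\mathsf m_r$ for these objects in round $r$. The answers have likelihood $\mathcal L=\prod_r\mathsf m_r$. Put $\mathcal L_i=\prod_r\mathsf m_r(1-D_{r,i})$, which does not depend on $X_i$. Then
$$F_i=\log(\mathcal L/\mathcal L_i)=-\sum_r\log(1-D_{r,i}),\qquad|F_i|\le1/2.$$
Since $|\log(1-d)+d|\le d^2$ for $|d|\le1/2$,
$$\Big\|F-\sum_rD_r\Big\|^2\le\Big(\frac1{4H}\sum_r\|D_r\|\Big)^2\le\frac1H\sum_r\|D_r\|^2.$$
Lemma 8 and convexity now give $\mathbb E\exp(\|F\|^2/\mathcal I)\le e$, where $\mathcal I=128H\kappa=O(HL/K)$ and $\mathcal I\ge1$.

Let $\bar P$ be the empirical distribution of the whole pool. For a fixed $f$, write $\mathbb V=\mathbb V(P,f)$. By Bernstein's inequality, with probability $1-3e^{-z}$,
$$|(\bar P-P)f|\le\sqrt{2\mathbb Vz/N}+Mz/N,\qquad\bar P(f-Pf)^2\le2\mathbb V+2M^2z/N.$$
By Lemma 9, the same bounds hold for the adaptively chosen $f$ with probability $1-\delta'/2$, for a suitable $z=O(\mathcal I\log(4/\delta'))$. Because $K^2\ge H$, we have $z/N=O(L\log(4/\delta')/n)$.

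Finally, condition on the pool and on $Y_1,\dots,Y_{r-1}$. Then $\hat P_rf$ is an average of $n$ independent terms. Its mean is $\bar Pf$ and its variance is at most $\bar P(f-Pf)^2/n$. One more application of Bernstein's inequality proves the lemma. ∎

### B.3 Proof of Proposition 3

**(a)** Let $\hat P$ be the pooled estimate, with $N$ a large multiple of $H^3L/\epsilon^2$. Let $V$ and $\hat V$ be the true and empirical optimal value functions, and put $\Delta=\max_h\|\hat V_h-V_h\|_\infty$.

Fix a pair $(s,a)$. For $z\in[0,H]^H$, let $V^z$ be the result of empirical backward induction with the expected next value at $(s,a,h)$ replaced by $z_h$. It is independent of the pool of $(s,a)$ and is 1-Lipschitz in $z$ in the supremum norm. It equals $\hat V$ for a suitable $z$.

Apply Hoeffding's inequality to $V^z_{h+1}-V_{h+1}$ on a grid of spacing $\gamma=\epsilon/(100H)$, which has $e^{O(HL)}$ points. With probability $1-\delta/2$, for all $(s,a,h)$,
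$$|(\hat P-P)(\hat V_{h+1}-V_{h+1})|\le(\Delta+\gamma)\,O\big(\sqrt{HL/N}\big)+2\gamma\le\frac\Delta{2H}+3\gamma.$$

Since $V_h(s)\ge P_{s,a}V_{h+1}$ for every action, every policy from every starting point satisfies
$$\mathbb E_{\pi,P}\sum_h\mathbb V(P,V_{h+1})\le2H\,\mathbb E_{\pi,P}\sum_h\big(V_h(s_h)-PV_{h+1}\big)\le2H^2.$$
Bernstein's inequality for the fixed functions $V_{h+1}$ and Cauchy–Schwarz then give, with total probability $1-\delta$ and for all $\pi$,
$$\mathbb E_{\pi,P}\sum_h|(\hat P-P)\hat V_{h+1}|\le\epsilon/4+\Delta/2.$$

The empirical model has the same optimal values and greedy policies as the model with kernel $P$ and reward $R+(\hat P-P)\hat V_{h+1}$. Hence $\Delta\le\epsilon/4+\Delta/2$, so $\Delta\le\epsilon/2$. A greedy policy therefore loses at most $2(\epsilon/4+\Delta/2)\le\epsilon$.

**(b)** Apply (a) on one pool, with accuracy $\eta/200$, to the rewards $(1+\lambda R-(1-\lambda)C)/2$ for $\lambda$ in a grid of spacing $\eta/(400H)$. By a union bound, the resulting list contains an $(\eta/50)$-optimal policy for $\lambda R-(1-\lambda)C$, for every $\lambda\in[0,1]$.

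By the minimax theorem, some mixture of the list has reward at least $V^{\pi^\circ,P}(R)-\eta/50$ and cost at most $V^{\pi^\circ,P}(C)+\eta/50$, where $\pi^\circ$ is as in (9).

Use a second pool of $O(H^3L/\eta^2)$ samples per pair. By Bernstein's inequality and Lemma 7, it estimates the reward and cost of every listed policy within $\eta/50$. Return the mixture with the largest estimated reward among those with estimated cost at most $B-\eta/50$. It is feasible, and by (9) its reward is at least $V^*-\epsilon/10-3\eta/50\ge V^*-\epsilon$. ∎
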